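# On the RMIL and three-term RMIL+ methods with exact line search: hidden restarts and worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RMIL conjugate gradient method and its three-term form TTRMIL are often used with a safeguard due to Dai, which gives the methods RMIL+ and TTRMIL+. We ask how fast these four methods are on strictly convex quadratics under exact line search, and what the safeguard costs. Without it, the iteration stops within two steps or never. With it, the iteration restarts at exactly every third step. In both cases the worst-case iteration count over all dimensions is $\Theta(\kappa\log(1/\epsilon))$, where $\kappa$ is the condition number. The same order holds on smooth strongly convex functions. As $\kappa\to\infty$, the worst-case speed of TTRMIL+ on quadratics lies between 2.78 and 3 times that of steepest descent, whereas that of TTRMIL lies between 3.5 and 7.16 times. Thus, for large $\kappa$, the safeguard makes the worst case on quadratics strictly slower.

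**MSC:** 90C30; 90C60; 65K05; 65F10

**Keywords:** Three-term CG algorithms; RMIL coefficient; Exact line search; Restart; Worst-case complexity

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. We write $\kappa=L/\mu>1$, $f^*=\min f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Norms are Euclidean. A conjugate gradient (CG) method with exact line search computes

$$x_{k+1}=x_k+t_kd_k,\qquad t_k=\arg\min_{t\ge0}f(x_k+td_k), \tag{1.2}$$

with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$.

On a quadratic, classical coefficients such as $\beta_k^{PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2$ [2, 3] all give the linear CG method [1]. That method terminates within $n$ steps and satisfies [17]

$$f_K-f^*\le T_K\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}(f_0-f^*), \tag{1.3}$$

where $T_K$ is the Chebyshev polynomial. It therefore reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps.

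Rivaie et al. [4] changed the denominator of the PRP coefficient:

$$\beta_k^{RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}. \tag{1.4}$$

Dai [5] found a gap in their convergence proof and closed it with the safeguard

$$\beta_k^{RMIL+}=\begin{cases}\beta_k^{RMIL},&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\0,&\text{otherwise.}\end{cases} \tag{1.5}$$

Yousif [6] treated (1.5) under the strong Wolfe conditions. Liu et al. [7] built the three-term method TTRMIL on (1.4), and Sulaiman et al. [8] obtained TTRMIL+ by using (1.5) in its place. Further variants continue to appear [9].

This literature concentrates on descent and global convergence. Yet Table 2 of [8] shows something those results do not explain. On a quadratic in ten variables, PRP takes 10 iterations and RMIL takes 123. This leads to our question: *how fast are these methods on quadratics, and what does the safeguard (1.5) cost?*

The closest rate results that we know concern other methods. Das Gupta et al. [10] proved a bound of order $\kappa^2\log(1/\epsilon)$ for PRP on (1.1). Kuruzov et al. [11] proved a lower bound of order $\kappa\log(1/\epsilon)$ for the plane-search form of CG, using nonquadratic functions. On quadratics, Crowder and Wolfe [12] and Powell [13] showed that CG can lose finite termination when $d_0\ne-g_0$. Akaike [14] and Forsythe [15] studied steepest descent and restarted CG. None of these results determines the behaviour of (1.4) or (1.5) on a quadratic with the standard start.

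To state the answer, let $E_K(\kappa)$ be the supremum of $(f_K-f^*)/(f_0-f^*)$ for TTRMIL. The supremum is over all dimensions, all starting points, and all quadratics with condition number at most $\kappa$. Define the worst-case rate and speed by

$$\rho(\kappa)=\limsup_{K\to\infty}E_K(\kappa)^{1/(2K)},\qquad S(\kappa)=\frac\kappa2\ln\frac1{\rho(\kappa)}.$$

Define $\rho^+$ and $S^+$ in the same way for TTRMIL+. Steepest descent has rate $(\kappa-1)/(\kappa+1)$, so its speed tends to 1. Put

$$R(\kappa)=T_3\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}.$$

Under exact line search and in exact arithmetic, we prove that for every $\kappa>1$

$$R(\kappa)^{1/3}\le\rho^+(\kappa)\le R\big(\tfrac{14}{13}\kappa+1\big)^{1/3}. \tag{1.6}$$

We also prove that, as $\kappa\to\infty$,

$$\frac{39}{14}-o(1)\le S^+(\kappa)\le3+o(1),\qquad \frac72\le S(\kappa)\le\frac{1+s_*}{1-s_*}+o(1). \tag{1.7}$$

Here $s_*=0.7548\ldots$ solves $s^3+s^2=1$, and $(1+s_*)/(1-s_*)=7.159\ldots$. The two ranges in (1.7) are disjoint.

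Section 2 gives the algorithm and its basic structure. Section 3 proves the convergence bounds, and Section 4 constructs slow test problems. Section 5 compares the results with the experiments in [8]. Section 6 concludes.

## 2 The four methods and their algorithm

The three-term direction is

$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad\theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}. \tag{2.1}$$

**Algorithm 1** TTRMIL and TTRMIL+ with exact line search.

- Stage 0. Choose $x_0$. Set $d_0=-g_0$ and $k=0$.
- Stage 1. If $g_k=0$, stop.
- Stage 2. Compute $x_{k+1}$ by (1.2) and increase $k$ by one.
- Stage 3. Compute $\beta_k$ by (1.4) for TTRMIL or by (1.5) for TTRMIL+. Compute $d_k$ by (2.1) and return to Stage 1.

Exact line search gives $\theta_k=0$. Hence TTRMIL coincides with RMIL and TTRMIL+ coincides with RMIL+, and each result below covers both members of a pair.

We use the notation

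$$p_k=-d_k,\quad G_k=\|g_k\|^2,\quad D_k=\|p_k\|^2,\quad N_k=-g_{k+1}^Tg_k,\quad\beta_0=0.$$

Then

$$g_{k+1}^Tp_k=0,\qquad g_k^Tp_k=G_k,\qquad D_k=G_k+\beta_k^2D_{k-1}. \tag{2.2}$$

Most of the analysis takes place in the following setting.

**Assumption 2.1** $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[\mu,L]$.

Every strictly convex quadratic has this form after a translation, up to an additive constant. Under this assumption we put $F_k=x_k^TAx_k$, so that

$$\Delta_k:=F_k-F_{k+1}=t_kG_k=\frac{G_k^2}{p_k^TAp_k}. \tag{2.3}$$

The next lemma shows that consecutive gradients never form an acute angle.

**Lemma 2.2** *Let Assumption 2.1 hold. For TTRMIL, up to termination, $N_0=N_1=0$ and*

$$N_k=\frac{t_k}{t_{k-1}}\beta_k^2\beta_{k-1}^2D_{k-2}\quad(k\ge2),\qquad\beta_{k+1}D_k=G_{k+1}+N_k\quad(k\ge0). \tag{2.4}$$

*If $g_k\ne0$, then $\beta_k>0$ for $k\ge1$ and $N_k>0$ for $k\ge2$.*

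*Proof* The second identity is (1.4), and $N_0=0$ follows from (2.2). Let $k\ge1$. Since $y_{k-1}=-t_{k-1}Ap_{k-1}$,

$$t_{k-1}p_k^TAp_{k-1}=-(g_k+\beta_kp_{k-1})^Ty_{k-1}=-\beta_k(D_{k-1}-G_{k-1}).$$

Therefore

$$N_k=\beta_kg_{k+1}^Tp_{k-1}=-\beta_kt_kp_k^TAp_{k-1}=\frac{t_k}{t_{k-1}}\beta_k^2(D_{k-1}-G_{k-1}).$$

Now use $D_0=G_0$ and (2.2). The sign statements follow from (2.4). □

**Theorem 2.3** *Let Assumption 2.1 hold.*

*(i) TTRMIL terminates if and only if $g_0$ lies in the sum of at most two eigenspaces of $A$. It then takes at most two steps.*

*(ii) Until it terminates, TTRMIL+ has $d_k=-g_k$ exactly when $k$ is a multiple of 3.*

*Proof* The first two steps are those of linear CG, which terminates within two steps exactly in the stated case. If $k\ge2$ and $g_k\ne0$, then $N_k>0$, so $g_{k+1}\ne0$. This proves (i).

The test in (1.5) is passed at $k=1,2$, because $N_0=N_1=0$. It fails at $k=3$, because $N_2>0$. The method then starts afresh from $x_3$, which proves (ii). □

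We shall need the third direction of a cycle. Let $p_2^*=g_2+(G_2/G_1)p_1$ be the linear CG direction. Since $D_1=G_1(1+G_1/G_0)$,

$$p_2=p_2^*-\sigma\frac{G_2}{G_1}p_1,\qquad\sigma=\frac{G_1}{G_0+G_1}. \tag{2.5}$$

Thus a cycle of TTRMIL+ consists of two linear CG steps and one step with a damped coefficient.

## 3 Convergence analysis

### 3.1 Smooth strongly convex functions

We begin with a bound that does not need Assumption 2.1.

**Theorem 3.1** *On problem (1.1), both versions of Algorithm 1 satisfy*

$$D_k\le\frac{4G_k^2}{\min(G_k,G_{k-1})}\quad(k\ge1) \tag{3.1}$$

*and $f_{k+1}-f^*\le\big(1-\frac1{4\kappa}\big)(f_k-f^*)$ for $k\ge0$.*

*Proof* By (2.2), $\|g_{k-1}-\frac12p_{k-1}\|^2=\frac14D_{k-1}$ and $g_k^Tp_{k-1}=0$. Hence

$$|N_{k-1}|\le\tfrac12\sqrt{G_kD_{k-1}}. \tag{3.2}$$

It follows that $D_k\le G_k+\big(G_k/\sqrt{D_{k-1}}+\frac12\sqrt{G_k}\big)^2$. As $D_{k-1}\ge G_{k-1}$, this gives (3.1).

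The Lipschitz condition gives $f_k-f_{k+1}\ge G_k^2/(2LD_k)$. Strong convexity gives $G_j\ge2\mu(f_k-f^*)$ for $j\le k$. Combine these with (3.1), or with $D_0=G_0$ when $k=0$. □

### 3.2 The safeguarded method

We compare one cycle of TTRMIL+ with three steps of linear CG on a modified problem. The proof uses the classical description of a Jacobi matrix as a string of masses and springs [18]. The damping in (2.5) will appear as one extra spring.

**Theorem 3.2** *Let Assumption 2.1 hold and put $\kappa'=\frac{14}{13}\kappa+1$. Then TTRMIL+ satisfies $F_{3j}\le R(\kappa')^{2j}F_0$ for all $j\ge0$.*

*Proof* By Theorem 2.3 it suffices to take $j=1$. Scaling $f$ does not change the iterates, so let $L=1$. We repeatedly use the Cauchy–Schwarz inequality in the form

$$w(P\pm Q)^2\le\alpha P^2+\alpha'Q^2\qquad\text{if }\ \frac1w=\frac1\alpha+\frac1{\alpha'},\quad\alpha,\alpha'>0. \tag{3.3}$$

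*Step 1: the string.* Let $g_i^*$ and $p_i^*$, $0\le i<\ell$, be the nonzero gradients and directions of linear CG from $x_0$. If $\ell\le2$ then $F_3=0$, so let $\ell\ge3$. Put $m_i=\|g_i^*\|^{-2}$ and $w_i=m_i^2p_i^{*T}Ap_i^*$. Step $i$ of linear CG lowers $F$ by $1/w_i$.

For $u\in\mathbb R^\ell$, with $u_\ell=0$, let

$$z=\sum u_im_ig_i^*=\sum(u_i-u_{i+1})m_ip_i^*.$$

Orthogonality and conjugacy give

$$\|z\|^2=M(u):=\sum m_iu_i^2,\qquad z^TAz=W(u):=\sum w_i(u_i-u_{i+1})^2.$$

Thus $M/\kappa\le W\le M$, and $2f(x_0-z)=F_0-2u_0+W(u)$.

Scale $x_0$ so that $m_0+m_1=1$. Then $\sigma=m_0$, and (2.3) and (2.5) give

$$F_3=F_0-\frac1{w_0}-\frac1{w_1}-\frac1{w_2+\eta},\qquad\eta=m_0^2w_1.$$

Add a variable $u_*$ and set $W'=W+\eta(u_2-u_*)^2$. The quadratic $F_0-2u_0+W'$ has minimum 0. Its minimum over vectors supported on the coordinates $0,1,2$ is $F_3$.

Suppose that some positive diagonal form $M'$ satisfies

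$$M'/\kappa'\le W'\le M'. \tag{3.4}$$

Run linear CG on the new quadratic from 0, in the inner product $M'$. Its third iterate is supported on the coordinates $0,1,2$, so (1.3) gives $F_3\le R(\kappa')^2F_0$. It remains to construct $M'$.

*Step 2: the upper inequality.* The matrix of $M-W$ is positive semidefinite and tridiagonal, with nonzero off-diagonal entries. Its first two pivots are therefore positive. Eliminating $u_0$ and $u_1$ gives $a,b,c>0$ with

$$\frac1{w_0}=\frac1{m_0}+\frac1a,\qquad a+b=m_1,\qquad\frac1{w_1}=\frac1b+\frac1c,$$

such that

$$M-W=[m_0u_0^2+au_1^2-w_0(u_0-u_1)^2]+[bu_1^2+cu_2^2-w_1(u_1-u_2)^2]+Q(u_2,\dots,u_{\ell-1})$$

with $Q\ge0$. The coefficient of $u_2^2$ in $Q$ is $m_2-c-w_2\ge0$. Put $\Sigma=1+m_2$. Testing $W\ge M/\kappa$ on $(1,1,1,0,\dots,0)$ gives $w_2\ge\Sigma/\kappa$. Hence

$$1+c\le(1-1/\kappa)\Sigma. \tag{3.5}$$

If $m_0>a$, put $m_0'=2w_0$ and $m_1'=2w_0+b$. Otherwise keep these two masses. In both cases

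$$m_0'\le m_0,\qquad m_0'+m_1'=1-Z,\qquad Z=\frac{(m_0-a)_+^2}{1-b},$$

where $(\cdot)_+$ is the positive part. Next put

$$\gamma=\frac{2\eta}{1-1/\kappa'},\qquad m_2'=m_2+\gamma,\qquad m_*'=\frac{2\eta}{1+1/\kappa'},$$

and keep all other masses. Let $M'$ have these diagonal entries.

By (3.3), the first bracket above stays nonnegative when $(m_0,a)$ is replaced by $(2w_0,2w_0)$. Also by (3.3), $\eta(u_2-u_*)^2\le\gamma u_2^2+m_*'u_*^2$. Thus $W'\le M'$.

*Step 3: the added mass is small.* Let $e=1/\sqrt{13}$. By (3.3),

$$4\eta=w_1(2m_0)^2\le b(2m_0-e)_+^2+ce^2.$$

Since $2m_0-e=(m_0-a)+(1-b-e)$, the Cauchy–Schwarz inequality gives

$$b(2m_0-e)_+^2\le(Z+e^2)\big[b(1-b)+13b(1-b-e)_+^2\big].$$

The last bracket is at most $\frac14+\frac{52}{27}(1-e)^3<0.98$. Hence $4\eta-Z\le(1+c)/13$. Moreover, $4\eta\le4w_1\le b+c\le1+c$. With (3.5) we obtain

$$2\gamma-Z\le4\eta-Z+\frac{4\eta}{\kappa-1}\le\Big(\frac1{13}+\frac1\kappa\Big)\Sigma=\Big(\frac{\kappa'}\kappa-1\Big)\Sigma. \tag{3.6}$$

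*Step 4: the lower inequality.* Minimizing over $u_*$ gives

$$\eta(u_2-u_*)^2-m_*'u_*^2/\kappa'\ge-\gamma u_2^2/\kappa'.$$

It therefore suffices to show $W\ge\widehat M/\kappa'$, where $\widehat M$ has the masses $m_0',m_1',m_2+2\gamma,m_3,\dots$. By (3.6), each initial partial sum of these masses is at most $\kappa'/\kappa$ times the corresponding sum for $M$.

Given $u$, put $\tilde u_i=\sum_{l\ge i}|u_l-u_{l+1}|$. This sequence is nonincreasing, dominates $|u_i|$, and has $W(\tilde u)=W(u)$. Summation by parts yields

$$\widehat M(u)/\kappa'\le\widehat M(\tilde u)/\kappa'\le M(\tilde u)/\kappa\le W(u).$$

This proves (3.4). □

### 3.3 The method without the safeguard

In this subsection Assumption 2.1 holds with $L=1$, and we consider a nonterminating run of TTRMIL. We follow the Euclidean error as well as $F_k$, as Hestenes and Stiefel [1] did for linear CG. Put

$$X_k=\|x_k\|^2,\quad Y_k=\frac{\kappa F_k}{X_k}\ge1,\quad\delta_k=\frac{\Delta_k}{F_k},\quad h_k=\frac{x_k^Tp_{k-1}}{F_k},\quad\pi_k=\frac{x_k^Tp_k}{F_k},$$

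with $h_0=0$. The iteration gives

$$\pi_k=1+\beta_kh_k,\qquad(1-\delta_k)h_{k+1}=\pi_k-\delta_kD_k/G_k. \tag{3.7}$$

Since $A^2\preceq A$, we have $\|y_k\|^2\le\Delta_k$. Together with Lemma 2.2 and (3.1), this gives

$$F_k/\kappa\le G_k\le G_k+G_{k+1}+2N_k\le t_kG_k\le F_k,\qquad D_k\le4\kappa G_k^2/F_k. \tag{3.8}$$

We call an index $k$

- *irregular* if $h_k<\frac23$;
- *regular* if $h_k\ge\frac23$ and $\delta_k\le\frac25$;
- a *jump* if $h_k\ge\frac23$ and $\delta_k>\frac25$.

The *progress* on an integer interval $I=[a,b)$ is $\ln(F_a/F_b)$. We call $I$ *slow* if $|I|\ge\sqrt\kappa$ and its progress is less than $14|I|/\kappa$.

Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform over all problems, runs and intervals. The notation $P\gtrsim Q$ means $P\ge(1-o(1))Q$.

**Lemma 3.3** *If $k$ is regular, then $k+1$ is not irregular, and*

$$h_{k+1}\ge(1-\delta_k)h_{k+1}\ge\omega_k\pi_k,\qquad\omega_k=(1-\delta_k)^4. \tag{3.9}$$

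*Proof* Write $D_k/G_k=1+\tau^2$ with $\tau=\beta_k\sqrt{D_{k-1}/G_k}$. By (2.4) and (3.2),

$$\tau^2=\beta_k+\beta_kN_{k-1}/G_k\le\beta_k+\tau/2\le\beta_k+(1+\tau^2)/4.$$

Hence $D_k/G_k\le\frac43(1+\beta_k)\le2\pi_k$. The first bound and (3.7) give

$$(1-\delta_k)h_{k+1}\ge1-\tfrac43\delta_k+\beta_k\big(h_k-\tfrac43\delta_k\big)\ge\tfrac23(1-\delta_k).$$

The second gives $(1-\delta_k)h_{k+1}\ge(1-2\delta_k)\pi_k$. Finally, $1-2\delta\ge(1-\delta)^4$ on $[0,\frac25]$, by convexity and the values at the endpoints. □

**Lemma 3.4** *For large $\kappa$, no slow interval consists only of irregular indices.*

*Proof* Such an interval would contain 40 consecutive indices $j,\dots,j+39$ with progress at most $600/\kappa$. Scale $x_0$ so that $F_j=1$. On this block, (3.8) gives

$$F_k=1+o(1),\qquad\sum G_k\le600/\kappa,\qquad\delta_kD_k/G_k=o(1).$$

By (3.7),

$$F_{k+1}h_{k+1}=\beta_kF_kh_k+1+o(1).$$

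Irregularity of $k+1$ therefore forces $h_k<0$ for $j\le k\le j+38$. In particular, $j\ge1$.

For these $k$, the numbers $\zeta_k=x_k^Tp_{k-1}/\|p_{k-1}\|$ lie in $[-\sqrt\kappa,0)$. Since $\beta_k\|p_{k-1}\|\le\|p_k\|$, the last display and (3.8) give

$$\zeta_{k+1}-\zeta_k\gtrsim\frac1{\|p_k\|}\gtrsim\frac1{2\sqrt\kappa\,G_k}.$$

Sum over $j\le k\le j+37$ and use $\sum1/G_k\ge38^2/\sum G_k$. We obtain $\sqrt\kappa\gtrsim\frac{1444}{1200}\sqrt\kappa$, a contradiction. □

The main estimate comes from taking geometric means in (2.4), where the ratios $t_k/t_{k-1}$ telescope.

**Lemma 3.5** *For large $\kappa$, every slow interval $I=[a,b)$ of regular indices has the following properties.*

*(i) Its progress is at least $14|I|/\kappa-\ln Y_b$.*

*(ii) $Y_{k+1}\le\frac85$ for some $k\in I$.*

*Proof* Let $\langle\cdot\rangle$ be the geometric mean over $I'=[a+2,b-1)$. It is multiplicative. By Hölder's inequality, $\langle P_k+Q_k\rangle\ge\langle P_k\rangle+\langle Q_k\rangle$ for positive sequences.

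For $k\in I$, (3.8) gives

$$1\le t_k\le\kappa,\qquad1\le\pi_k\le2\kappa,\qquad\frac1\kappa\le\frac{G_k}{F_k}\le\frac{D_k}{F_k}\le4\kappa.$$

For $a<k<b$ we also have

$$\frac3{20\kappa^2}\le\frac{G_k}{D_{k-1}}\le\beta_k\le\sqrt{\frac{D_k}{D_{k-1}}}\le2\kappa.$$

As $I$ is slow, each index shift used below changes the mean of $t$, $\pi$, $\beta$, $F$, $G$ or $D$ by a factor $1+o(1)$. In particular, $\langle\omega_k\rangle$ and $\langle\omega_{k-1}\rangle$ are $1+o(1)$.

Put

$$B=\langle\beta_k\rangle,\quad C=\langle G_k/D_k\rangle,\quad\Pi=\langle\pi_k\rangle,\quad V=B^{-1}+B^3.$$

By (2.4), $\langle N_k/D_k\rangle=(1+o(1))B^4$.

*The mean step-size.* From (2.2) and (2.4),

$$1+\beta_{k+1}=\frac{D_{k+1}+N_k}{\beta_{k+1}D_k},\qquad\frac{\beta_{k+1}D_k}{G_{k+1}}=1+\frac{N_k}{G_{k+1}}.$$

The first identity gives $\langle1+\beta_{k+1}\rangle\gtrsim V$. The second gives $B/C\gtrsim1+B^3(B/C)$, and hence $B/C\gtrsim1+B^3$.

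By (3.8), (2.4) and (2.2),

$$t_k\ge(1+\beta_{k+1})+\frac{\beta_{k+1}\beta_k^2D_{k-1}}{G_k}+\frac{N_k}{G_k}.$$

Consequently,

$$\langle t_k\rangle\gtrsim V+\frac{B^3+B^4}C\gtrsim B^{-1}+B^2+2B^3+B^5+B^6\ge\frac52. \tag{3.10}$$

For the last inequality, note that this function of $B$ is convex. It has value $2.546875$ and slope $-1$ at $B=\frac12$, and positive slope at $B=0.54$.

*The mean of $\pi_k$.* Using (3.7) and (3.9) twice gives

$$\pi_{k+1}\ge\omega_k\omega_{k-1}\big[(1+\beta_{k+1})+\beta_{k+1}\beta_k\pi_{k-1}\big].$$

Hence

$$\Pi\gtrsim V+B^2\Pi. \tag{3.11}$$

We have $V-2\sqrt2(1-B^2)=B^{-1}(1-\sqrt2B-B^2)^2\ge0$. Dividing (3.11) by $\Pi$ therefore gives

$$1+o(1)\ge1+V\Big(\frac1\Pi-\frac1{2\sqrt2}\Big).$$

Since $V\ge1$, we get $\Pi\gtrsim2\sqrt2$.

Iterating (3.11) also gives $\Pi\gtrsim V(1+B^2+B^4)\ge B^{-1}+B+2B^3$. With $5B^3\ge\frac{15}4B-\frac54$, this yields

$$B\Pi^2\gtrsim B^{-1}+2B+5B^3\ge\sqrt{23}-\tfrac54>\tfrac72. \tag{3.12}$$

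*Proof of (i).* For $k\in I$, (3.9) gives

$$X_k-X_{k+1}=t_k(F_k\pi_k+F_{k+1}h_{k+1})\ge2\omega_kt_k\pi_kX_k/\kappa.$$

By the arithmetic–geometric mean inequality and (3.10),

$$\ln\frac{X_a}{X_b}\gtrsim\frac{2|I|}\kappa\langle t_k\rangle\Pi\gtrsim10\sqrt2\,\frac{|I|}\kappa.$$

Now use $10\sqrt2>14$ and $Y_a\ge1$.

*Proof of (ii).* Put $H_k=G_{k+1}+N_k=\beta_{k+1}D_k$. Bessel's inequality for the orthogonal pair $g_{k+1},p_k$ gives

$$X_{k+1}\ge F_{k+1}^2\Big(\frac1{G_{k+1}}+\frac{h_{k+1}^2}{D_k}\Big)\ge\frac{F_{k+1}^2}{H_k}\big(1+\beta_{k+1}h_{k+1}^2\big).$$

If (ii) failed, then (3.9) and (3.12) would give $\langle H_k/F_k\rangle\gtrsim\frac85\cdot\frac92\cdot\frac1\kappa$. By (3.8) and the monotonicity of $F_k$,

$$\ln\frac{F_a}{F_b}\ge\sum_{k\in I}\frac{G_k+G_{k+1}+2N_k}{F_k}\ge2\sum_{k\in I'}\frac{H_k}{F_k}\gtrsim14.4\,\frac{|I|}\kappa.$$

This is impossible because $I$ is slow. □

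We can now prove the convergence bound for TTRMIL.

**Theorem 3.6** *There is an absolute constant $\kappa_0$ such that, under Assumption 2.1 with $\kappa\ge\kappa_0$, TTRMIL satisfies*

$$F_K\le\tfrac53e^{-14K/\kappa}F_0\qquad(K\ge0).$$

*Proof* Terminating runs take at most two steps, and the bound is then immediate. Otherwise, let $J$ be the number of jumps in $[0,K)$. Removing them leaves $J+1$ intervals, some possibly empty. By Lemma 3.3, each consists of an irregular part followed by a regular part $[a,c)$.

Split the regular part at the last $b\in[a,c]$ with $Y_b\le\frac85$, taking $b=a$ if there is none. Any interval $I$ that is not slow has progress at least $14(|I|-\sqrt\kappa)/\kappa$. This applies to the irregular part by Lemma 3.4, and to $[b,c)$ by Lemma 3.5(ii). By Lemma 3.5(i), it holds for $[a,b)$ after subtracting $\ln\frac85$.

Each jump has progress greater than $\ln\frac53$. Therefore

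$$\ln\frac{F_0}{F_K}\ge\frac{14(K-J)}\kappa-(J+1)\Big(\frac{42}{\sqrt\kappa}+\ln\frac85\Big)+J\ln\frac53.$$

Once $42/\sqrt\kappa+14/\kappa\le\ln\frac{25}{24}$, the right side is at least $14K/\kappa-\ln\frac53$. □

## 4 Slow test problems

### 4.1 A four-dimensional problem for TTRMIL+

We place the eigenvalues at the extremal points of $T_3$, as in the worst case of linear CG [16]. Because of (2.5), the classical starting vector must be changed.

**Theorem 4.1** *For every $\kappa>1$ there are a quadratic in four variables with condition number $\kappa$ and a point $x_0\ne0$ for which TTRMIL+ gives $F_{3j}=R(\kappa)^{2j}F_0$ for all $j\ge0$.*

*Proof* Let

$$\xi=\frac{\kappa+1}{\kappa-1},\qquad X=\operatorname{diag}\big(1,\tfrac12,-\tfrac12,-1\big),\qquad A=\xi I-X.$$

For $(a,v)$ in the box $[-\frac13,0]\times[\frac12,\frac58]$, let the squared coordinates of $g_0$ be

$$\frac{4v-1+2a}6,\quad\frac{2-2v+a}3,\quad\frac{2-2v-a}3,\quad\frac{4v-1-2a}6.$$

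They are positive and sum to 1. Write $\mathbb E\phi=g_0^T\phi(X)g_0$. The moments of orders 1 to 5 are

$$a,\quad v,\quad\tfrac34a,\quad\tfrac14(5v-1),\quad\tfrac{11}{16}a.$$

The monic orthogonal polynomials of degrees 1 and 2, and their squared norms, are

$$\phi_1=X-a,\qquad n_1=v-a^2,$$

$$\phi_2=X^2-v-e\phi_1,\qquad n_2=(1-v)\big(v-\tfrac14\big)-e^2n_1,$$

where $e=a(\frac34-v)/n_1\le0$. The first two steps give $g_i=\phi_i(X)g_0/\phi_i(\xi)$. Hence

$$t_1=\frac{\phi_1(\xi)}{\phi_2(\xi)},\qquad\sigma=\frac{n_1}{n_1+(\xi-a)^2}.$$

By (2.5) and $g_3^Tp_2=0$,

$$g_3^Tg_0=0,\qquad g_3^Tg_1=\sigma G_2\frac{t_2}{t_1},\qquad g_3^Tg_2=-(1-\sigma)\frac{G_2}{G_1}g_3^Tg_1.$$

Write $g_3=t_2\psi(X)g_0/\phi_2(\xi)$, where $\psi$ is a monic cubic. These equations become

$$\mathbb E\psi=0,\qquad\mathbb E\psi\phi_1=\sigma n_2,\qquad\mathbb E\psi\phi_2=-\sigma(1-\sigma)t_1n_2^2/n_1.$$

For the monic cubic $T_3/4$, the same three quantities are $0$, $\frac14(2v-1)$ and $\frac a8-\frac e4(2v-1)$. Thus $\psi=T_3/4$ provided that

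$$a=-8\sigma n_2\Big[(1-\sigma)\frac{t_1n_2}{n_1}-e\Big],\qquad v=\frac12+2\sigma n_2. \tag{4.1}$$

We show that the right sides of (4.1) map the box into itself. We have

$$0<n_2\le\frac9{64},\qquad0<\sigma\le\frac{n_1}{1+v+2|a|}\le\frac5{13}.$$

So the second right side lies in $[\frac12,\frac58]$.

The quantity $1/t_1=\xi+a-e-n_1/(\xi-a)$ increases with $\xi$. At $\xi=1$ it is at least $(1-v)/(1+|a|)$. The bracket in (4.1) is therefore nonnegative and at most

$$\frac{(1+|a|)(v-\frac14)+|a|(\frac34-v)}{n_1}=\frac{v-\frac14+\frac12|a|}{n_1}\le\frac{1+v+2|a|}{4n_1}\le\frac1{4\sigma}.$$

Hence the first right side lies in $[-\frac9{32},0]$. The map is continuous, so Brouwer's theorem gives a solution of (4.1).

The polynomial in $A$ that takes $g_0$ to $g_3$ equals 1 at zero. For this solution we therefore have $g_3=T_3(X)g_0/T_3(\xi)$, so each coordinate is multiplied by $\pm R(\kappa)$. The method restarts at $x_3$, and it commutes with scaling and with coordinate sign changes. Every later cycle has the same effect. □

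Theorems 3.2 and 4.1 give (1.6). Since $\ln(1/R(\kappa))\sim18/\kappa$, they also give the first half of (1.7).

### 4.2 A problem on which TTRMIL has constant coefficients

For $1/\sqrt2<s<s_*$, put

$$r=\frac{s^3}{1-s^2},\qquad\kappa=\frac{(1+r)(1+s)}{(1-r)(1-s)}. \tag{4.2}$$

Then $s<r<1$, and $\kappa$ increases from $17+12\sqrt2$ to infinity. This defines $s$ and $r=r(\kappa)$ for every $\kappa>17+12\sqrt2$.

We construct a problem on which TTRMIL coincides with Polyak's heavy-ball iteration [20] with constant parameters. The spectral measure is of Bernstein–Szegő type [19], with a polynomial factor and two point masses.

**Theorem 4.2** *Let $\kappa>17+12\sqrt2$ and $K\ge1$. There are a quadratic in $K+3$ variables with condition number $\kappa$ and a point $x_0\ne0$ for which TTRMIL gives $t_k=1$ and $\beta_{k+1}=rs$ for $0\le k<K$, and*

$$F_K\ge m_+r^{2K}F_0,\qquad\text{where}\quad m_\pm=\frac{(1\pm s)(2s^2-1)}{2s^2(2-s^2)}>0.$$

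*Proof* *Step 1: the measure.* Put $\beta=rs$, $b=\sqrt\beta$ and

$$\Phi(z)=\frac{1+bz}{1-\beta z^2-\beta z^4}=\sum_{j\ge0}\Phi_jz^j.$$

By (4.2), the poles satisfy $z^2=s/r$ or $z^2=-1-s/r$. Only the first two lie in the closed unit disc, and they are interior.

Let $U_j$ be the Chebyshev polynomial of the second kind. Then

$$z^{-j-1}-z^{j+1}=(z^{-1}-z)\,U_j\Big(\frac{z+z^{-1}}2\Big).$$

Integrate $\Phi(z)(z^{-j-1}-z^{j+1})$ over the unit circle. With $X_\pm=\pm(r+s)/(2b)$, the residue theorem gives

$$\Phi_j=\frac2\pi\int_0^\pi U_j(\cos\varphi)\sin\varphi\;\operatorname{Im}\big[e^{i\varphi}\Phi(e^{i\varphi})\big]\,d\varphi+m_+U_j(X_+)+m_-U_j(X_-).$$

With $u=2b\cos\varphi$, direct multiplication gives

$$\operatorname{Im}\big[e^{i\varphi}\Phi(e^{i\varphi})\big]=\frac{\big(1+(1+\beta)u+u^2\big)\sin\varphi}{|1-\beta e^{2i\varphi}-\beta e^{4i\varphi}|^2}.$$

This is positive on $(0,\pi)$ because $1+\beta<2$. So there is a probability measure on $[-1,1]\cup\{X_\pm\}$ under which $U_j$ has integral $\Phi_j$.

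Replace its continuous part by the Gauss rule with $K+1$ nodes. This preserves positivity and all moments up to degree $2K+1$. Let $X$ be the diagonal matrix of the resulting $K+3$ nodes. Let the coordinates of $g_0$ be the square roots of their weights, and put

$$A=(1+\beta)I-2bX.$$

The extreme eigenvalues of $A$ are $\mu=(1-r)(1-s)$ and $L=(1+r)(1+s)$.

*Step 2: the iterates.* Define $p_{-1}=0$, $p_k=b^kU_k(X)g_0$ and $g_k=p_k-\beta p_{k-1}$. The recurrence for $U_k$ gives $g_{k+1}=g_k-Ap_k$. We must check the line search and formula (1.4).

Put $a_k=\sum_{j\le k}\Phi_{2j}$ and $a_{-1}=0$. The definition of $\Phi$ gives

$$\Phi_{2j+1}=b\Phi_{2j},\qquad a_{k+1}=1+\beta(a_k+a_{k-1}).$$

We use the identities

$$U_k^2=\sum_{j\le k}U_{2j},\qquad U_{k+1}U_k=\sum_{j\le k}U_{2j+1},\qquad U_{k+1}U_{k-1}=U_k^2-1.$$

For indices up to $K$ they yield

$$D_k=\beta^ka_k,\qquad p_{k+1}^Tp_k=\beta^{k+1}a_k,\qquad p_{k+1}^Tp_{k-1}=\beta^k(a_k-1).$$

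Hence $g_{k+1}^Tp_k=0$, so the unit step is exact. Furthermore,

$$G_{k+1}=D_{k+1}-\beta^2D_k=\beta^{k+1}(1+\beta a_{k-1}),$$

$$N_k=\beta g_{k+1}^Tp_{k-1}=\beta^{k+1}(a_k-1-\beta a_{k-1}).$$

Their sum is $\beta D_k$, so (1.4) returns $\beta$. These are therefore the TTRMIL iterates.

*Step 3: the error.* At the node $X_+$ we have $b^kU_k(X_+)=(r^{k+1}-s^{k+1})/(r-s)$. The corresponding coordinate of $g_K$ is

$$\sqrt{m_+}\Big(r^K+s(1-r)\frac{r^K-s^K}{r-s}\Big)\ge\sqrt{m_+}\,r^K.$$

Thus $F_K\ge m_+r^{2K}/\mu$, while $F_0\le G_0/\mu=1/\mu$. □

As $\kappa\to\infty$, we have $m_+\to0.150\ldots$ and $\frac\kappa2\ln(1/r)\to(1+s_*)/(1-s_*)$. Theorems 3.6 and 4.2 therefore give the second half of (1.7). Adding Theorem 3.1, we obtain the following.

**Corollary 4.3** *Assume exact line search, let $\kappa$ be sufficiently large, and allow all dimensions.*

*(i) For $0<\epsilon\le10^{-2}$, each of RMIL, RMIL+, TTRMIL and TTRMIL+ needs $\Theta(\kappa\log(1/\epsilon))$ iterations in the worst case to reduce $f-f^*$ by the factor $\epsilon$. This holds both on the class (1.1) and on its quadratic subclass.*

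*(ii) On quadratics, $\rho(\kappa)<\rho^+(\kappa)$.*

**Remark 4.4** On a quadratic, the exact step satisfies the standard and strong Wolfe conditions whenever the sufficient-decrease parameter is at most $\frac12$. The examples above therefore also limit any guarantee based only on those conditions.

## 5 Application to the reported experiments

The test set of [8] contains the quadratics POWER and QF1 [21]. Each is run from two starting points whose errors differ by roughly a factor $q$. A method with linear rate $\varrho$ should need about $\ln q/\ln(1/\varrho)$ extra iterations from the farther point. Table 1 compares this estimate with the published counts.

**Table 1** Iteration counts from [8] and estimated extra iterations

| Problems in [8] | $\kappa$ | $q$ | PRP | RMIL | Extra for RMIL | Estimate from $r(\kappa)$ | Estimate from $R(\kappa)^{1/3}$ |
|---|---|---|---|---|---|---|---|
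| 75, 76 (QF1) | 50 | 10 | 38, 40 | 69, 78 | 9 | 9.3 | 21.1 |
| 73, 74 (POWER) | 100 | 10 | 10, 10 | 123, 139 | 16 | 17.4 | 40.3 |
| 77, 78 (QF1) | 500 | 5 | 131, 137 | 447, 500 | 53 | 57.2 | 135.5 |

The rate (4.2) matches the RMIL data to within 10%, with no fitted parameter. This is an illustration and not a consequence of our theorems, since those runs use a Wolfe line search and particular starting points.

The same six counts are reported in [8] for RMIL+ and TTRMIL+. This suggests that the safeguard was inactive in those runs, although with exact steps it acts at every third iteration. The published data do not show why.

## 6 Conclusion

Under exact line search, the denominator $\|d_{k-1}\|^2$ removes both finite termination and the $\sqrt\kappa$ worst-case rate of linear CG on quadratics. Dai's safeguard then acts as a restart every three steps. The worst-case rate of TTRMIL+ is that of CG restarted every three steps, up to replacing $\kappa$ by $\frac{14}{13}\kappa+1$. For large $\kappa$, this is strictly slower than the worst-case rate of TTRMIL.

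The comparison concerns worst cases and does not rank the methods on every problem. We have not computed $\kappa_0$, and our proof needs it to exceed $10^6$. The dimension in Theorem 4.2 grows with the number of steps. Determining the exact limiting speeds within the two ranges in (1.7) remains open.

**Abbreviations**

CG, conjugate gradient; PRP, Polak–Ribière–Polyak; RMIL, Rivaie–Mustafa–Ismail–Leong; TTRMIL, three-term RMIL.

## References

1. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. 49, 409–436 (1952)
2. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. Rev. Fr. Inform. Rech. Opér. 3, 35–43 (1969)
3. Polyak, B.T.: The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys. 9(4), 94–112 (1969)
4. Rivaie, M., Mamat, M., June, L.W., Mohd, I.: A new class of nonlinear conjugate gradient coefficients with global convergence properties. Appl. Math. Comput. 218, 11323–11332 (2012)
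5. Dai, Z.: Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties. Appl. Math. Comput. 276, 297–300 (2016)
6. Yousif, O.O.O.: The convergence properties of RMIL+ conjugate gradient method under the strong Wolfe line search. Appl. Math. Comput. 367, 124777 (2020)
7. Liu, J.K., Feng, Y.M., Zou, L.M.: Some three-term conjugate gradient methods with the inexact line search condition. Calcolo 55(2) (2018)
8. Sulaiman, I.M., Malik, M., Awwal, A.M., Kumam, P., Mamat, M., Al-Ahmad, S.: On three-term conjugate gradient method for optimization problems with applications on COVID-19 model and robotic motion control. Adv. Contin. Discrete Models 2022, 1 (2022)
9. Salihu, N., Kumam, P., Salihu, S., Seangwattana, T.: Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application. RAIRO Oper. Res. 60, 1269–1286 (2026)
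10. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530
11. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727
12. Crowder, H., Wolfe, P.: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. 16, 431–433 (1972)
13. Powell, M.J.D.: Some convergence properties of the conjugate gradient method. Math. Program. 11, 42–49 (1976)
14. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. 11, 1–16 (1959)
15. Forsythe, G.E.: On the asymptotic directions of the s-dimensional optimum gradient method. Numer. Math. 11, 57–76 (1968)
16. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. 33, 181–193 (1979)
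17. Liesen, J., Strakoš, Z.: Krylov Subspace Methods: Principles and Analysis. Oxford University Press, Oxford (2013)
18. Gantmacher, F.R., Krein, M.G.: Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems. AMS Chelsea, Providence (2002)
19. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
20. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1–17 (1964)
21. Andrei, N.: An unconstrained optimization test functions collection. Adv. Model. Optim. 10, 147–161 (2008)
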